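\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\Lyap}{\mathcal{L}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Sharp Limits of Almost-Global Convergence under Feedback\\ for an Equivariant Inertial Navigation Observer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The observer of van Goor, Hamel and Mahony for position-aided inertial navigation converges from almost every initial condition along each fixed, sufficiently regular, persistently exciting motion.
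On a controlled vehicle, however, the motion depends on the estimate.
This paper determines how much of the guarantee survives, for noise-free sensors and every choice of gains that their theorem allows.
The initial errors that converge along all such motions form, up to a boundary, an explicit compact sublevel set of a Lyapunov function.
A smooth, time-invariant output feedback is then constructed under which, from an open set of closed-loop initial conditions, all signals are bounded, the vehicle converges exponentially to a persistently exciting circular flight, and the attitude error converges to $180^\circ$.
A set of bounded solutions of positive measure can fail in this way only if the expansion rate of the closed loop exceeds the observer's own repulsion from $180^\circ$ by at least the decay rate of the translational error.
The example shows that this threshold is sharp.
\end{abstract}

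\section{Introduction}

An Inertial Navigation System (INS) combines gyroscope and accelerometer readings with an aiding sensor, typically GNSS position, to estimate the attitude, velocity and position of a vehicle.
The topology of the rotation group obstructs continuous global stabilisation \citep{bhat2000}, so the usual goal for a smooth INS observer is \emph{almost-global} convergence, in which the initial conditions that fail form a null set.
This property is proved for a motion that is fixed in advance.
In use, the estimate is passed to a controller, and different initial estimates produce different motions.
If the null set varies with the motion, then many initial conditions might each lie in the null set of the motion that they cause.

\cite{grip2013} and \cite{berkane2021} gave semi-globally stable INS observers that use a magnetometer.
\cite{barrau2017} showed that the invariant extended Kalman filter is a locally stable observer for group-affine systems, which include INS.
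\cite{vangoor2023vaa} obtained almost-global convergence with velocity aiding.
\cite{vangoor2023ins} then obtained it with position aiding alone, under persistent excitation and without a high-gain condition, and \cite{vangoor2025} extended the design to further sensors.
More recently, \cite{saha2026} and \cite{bouazza2026} gave almost-global observers for GNSS-aided SLAM and for visual-inertial odometry.
All of these results take the motion as given.
The general theory of almost-global stability for cascades \citep{angeli2004,angeli2011,welde2023} likewise assumes that the driving signal does not depend on the driven state.
To the best of our knowledge, it has not been determined whether an almost-global position-aided observer keeps this property in closed loop.

This paper answers the question for the observer of \cite{vangoor2023ins}.
Theorem \ref{thm:basin} identifies, up to its boundary, the set of initial errors that converge along every motion whose specific acceleration is bounded, uniformly continuous and persistently exciting.
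The set is compact, and for the published gains it excludes a perfect attitude estimate paired with a $9$~m position error.
Theorem \ref{thm:feedback} shows that a smooth, time-invariant output feedback can drive the attitude error to $180^\circ$ from an open set of initial conditions, while keeping the motion bounded and persistently exciting.
It also gives the exact rate at which a closed loop must separate nearby solutions for this to be possible.
Below that rate, almost-global convergence is preserved.

The counterexample adapts a mechanism from the theory of linear time-varying systems.
\cite{perron1930} used coefficients that are periodic in $\log t$ to show that small perturbations can change the sign of a Lyapunov exponent, and \cite{izobov2021} showed that exponentially decaying perturbations can turn positive exponents into negative ones.
Those constructions choose both the system and the perturbation.
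Here the observer is prescribed, and the effect must be produced by an autonomous controller that acts only by moving the vehicle.

The controller is adversarial, and no claim is made that its effect persists under sensor noise.
It establishes that smoothness, boundedness, persistent excitation and even exponential tracking are together insufficient for a separation principle.

\section{Preliminaries}

For $\Omega\in\R^3$, let $\Omega^\times$ be the matrix of $b\mapsto\Omega\times b$.
The standard basis of $\R^3$ is $\eb_1,\eb_2,\eb_3$, and $J:=\eb_3^\times$.
Vectors are identified with pure quaternions.
A nonzero quaternion $q=(s,u)\in\R\times\R^3$ represents the rotation $b\mapsto qbq^{-1}$.
If $u\neq0$, its axis $n$ and angle $\theta\in(0,2\pi)$ are given by
\begin{align*}
 n&=u/|u|, & r&:=\cot(\theta/2)=s/|u|.
\end{align*}
The pairs $(r,n)\in\R\times S^2$ form a double cover of $\SO(3)\setminus\{I_3\}$.
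The \emph{half-turns} are the rotations with $r=0$, or equivalently with trace $-1$.

A signal $y(t)\in\R^3$ is \emph{persistently exciting} if there are $\mu,T>0$ such that $\int_t^{t+T}|b\times y|^2\geq\mu$ for every $t\geq0$ and every unit vector $b$.
If $y$ is also bounded and continuous, then $\dot u=c\,y^\times y^\times u$ is uniformly exponentially stable for every $c>0$ \citep{anderson1977}.

The \emph{Bohl exponent} of a linear system with transition matrix $\Psi$ is the infimum of those $k$ for which $\|\Psi(t,t_0)\|e^{-k(t-t_0)}$ is bounded over $t\geq t_0\geq0$ \citep{daleckii1974}.
The letter $C$ denotes a constant that may change between occurrences.

\section{Problem Description}

The attitude $R\in\SO(3)$, velocity $v\in\R^3$ and position $p\in\R^3$ of the vehicle satisfy
\begin{align}
 \dot R&=R\Omega^\times, & \dot v&=Ra+g, & \dot p&=v, \label{eq:system}
\end{align}
where $g$ is a positive multiple of $\eb_3$, and $\Omega$, $a$ and $p$ are measured.
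Write $f:=Ra$.
A motion is \emph{admissible} if $\Omega$ is continuous and $f$ is bounded, uniformly continuous and persistently exciting.
The observer of \cite{vangoor2023ins} is
\begin{equation}
\begin{aligned}
 \dot{\hat R}&=\hat R\Omega^\times+\Omega_\Delta^\times\hat R, &
 \Omega_\Delta&=c\,(\hat p-p_Z)\times(p-p_Z),\\
 \dot{\hat v}&=\hat Ra+g+l_v(p-\hat p)+\Omega_\Delta^\times(\hat v-v_Z), \qquad&
 \dot v_Z&=g+l_v(p-p_Z),\\
 \dot{\hat p}&=\hat v+l_p(p-\hat p)+\Omega_\Delta^\times(\hat p-p_Z), &
 \dot p_Z&=v_Z+l_p(p-p_Z).
\end{aligned}\label{eq:observer}
\end{equation}
As in that paper, the gains are any constants with $c>0$, $l_p>0$ and $0<l_v<l_p^2/4$.
Define
\begin{align*}
 \sigma&:=\tfrac12\Big(l_p-\sqrt{l_p^2-4l_v}\Big), & \bar\sigma&:=\tfrac12\Big(l_p+\sqrt{l_p^2-4l_v}\Big).
\end{align*}

\subsection{Error Dynamics}

Let $E:=R\hat R^\top$ and $\hat y:=\hat p-p_Z$, and set
\begin{align*}
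 y&:=E\hat y, & w&:=E(\hat v-v_Z), & p_E&:=p-p_Z-y, & v_E&:=v-v_Z-w.
\end{align*}
The triple $(E,v_E,p_E)$ is the synchronous error of \cite{vangoor2023ins}, and $(R,v,p,E,w,y,v_E,p_E)$ are global coordinates for the vehicle and observer together.
Differentiation gives
\begin{align}
 \dot y&=w-l_py, & \dot w&=f-l_vy, \label{eq:filter}\\
 \dot p_E&=v_E-l_pp_E, & \dot v_E&=-l_vp_E, \label{eq:trans}\\
 \dot E&=-E\Omega_\Delta^\times, & \Omega_\Delta&=c\,\hat y\times(y+p_E). \label{eq:rot}
\end{align}
Hence $p_E=p_s+p_f$ and $v_E=\bar\sigma p_s+\sigma p_f$, where the slow and fast modes satisfy $\dot p_s=-\sigma p_s$ and $\dot p_f=-\bar\sigma p_f$.
From here on, $\theta$, $n$ and $r$ refer to $E$.
A unit quaternion of $E$ satisfies $\dot q=-\frac12q\Omega_\Delta$, so
\begin{align}
 \dot\theta&=-c\sin\theta\,|n\times\hat y|^2-c\,(n\times\hat y)^\top p_E, &
 \dot n&=-\tfrac12\big(r(I_3-nn^\top)+n^\times\big)\Omega_\Delta. \label{eq:angle}
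\end{align}
The first of these equations is equivalent to
\begin{align}
 \dot r&=\gamma r+\ell^\top p_E, & \gamma&:=c\,|n\times y|^2, & \ell&:=\tfrac c2(1+r^2)\,n\times\hat y. \label{eq:r}
\end{align}
Thus $\gamma\geq0$ is the rate at which the observer repels its error from the half-turns.
When $r=0$ one has $\ell=\frac c2\,y\times n$, and when $p_E=0$ one has
\begin{align}
 \dot n=c\,(y^\top n)(I_3-nn^\top)y. \label{eq:axis}
\end{align}

A solution is called \emph{trapped} if $\tr E\to-1$.
The next lemma rests on the classical fact that a Rayleigh quotient flow is a normalised linear flow \citep{helmke1994}.
See \cite{berkane2018} for related explicit solutions of complementary filters.

\begin{lemma}\label{lem:lift}
Let $y$ be bounded and piecewise continuous, let $q(0)$ represent $E(0)$, and let $q=(s,u)$ solve the linear equation
\begin{align}
 \dot q=(0,\;c\,y^\times y^\times u)-\tfrac c2\,y\,q\,p_E. \label{eq:lift}
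\end{align}
Then $q(t)$ represents $E(t)$, the limit $s_\infty:=\lim_{t\to\infty}s(t)$ exists, and
\begin{align}
 |s_\infty-s(t)|\leq\Big(\exp\Big(\frac c2\int_t^\infty|y||p_E|\Big)-1\Big)|q(t)|. \label{eq:tail}
\end{align}
The solution is trapped if and only if $s_\infty=0$, in which case $r=O(e^{-\sigma t})$.
If the motion is admissible and the solution is not trapped, then $\hat R-R$, $\hat v-v$ and $\hat p-p$ tend to zero exponentially.
\end{lemma}

\begin{proof}
If $q$ represents $E$, then $q\hat y=yq$, so $-\frac12q\Omega_\Delta$ equals $-\frac c2\,yq(y+p_E)$ plus a real multiple of $q$.
Real multiples of $q$ only rescale the solution, and $yqy+|y|^2q=(0,-2y^\times y^\times u)$.
This proves the first claim.
Since $y^\times y^\times$ is negative semidefinite, both $\ddt|q|$ and $|\dot s|$ are at most $\frac c2|y||p_E||q|$.
Therefore $q$ is bounded, $s_\infty$ exists, and \eqref{eq:tail} holds.
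A trapped solution has $s/|q|\to0$ and hence $s_\infty=0$.
Conversely, if $s_\infty=0$, then \eqref{eq:tail} gives $s/|q|=O(e^{-\sigma t})$.

Let the motion be admissible and let $\varphi$ be a narrow mollifier.
The signal $\varphi*f=(\ddot\varphi+l_p\dot\varphi+l_v\varphi)*y$ is uniformly close to $f$, so it is persistently exciting, and by the Cauchy--Schwarz inequality so is $y$.
It follows from \eqref{eq:lift} that $u\to0$ exponentially.
If $s_\infty\neq0$, then $E\to I_3$ exponentially, and $\hat p-p=(E^\top-I_3)y-p_E$ and $\hat v-v=(E^\top-I_3)w-v_E$ also decay exponentially.
\end{proof}

For fixed $y$ and $p_E$, the limit $s_\infty$ is linear in $q(0)$, and \eqref{eq:tail} at a late time shows that it is not identically zero.
The trapped initial attitudes therefore form a projective plane in $\SO(3)$.
This is the exceptional null set in the theorem of \cite{vangoor2023ins}, and it is determined by the whole future of $y$.

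Both theorems below use the following admissible motion.
For $\rho>0$, let
\begin{align}
 y_*&=\rho\eb_1-g/l_v, & w_*&=(J+l_pI_3)y_*, & f_*&=Jw_*+l_vy_*, & p_*&=-(f_*+g), & v_*&=Jp_*. \label{eq:circle}
\end{align}
The vector $p_*$ is horizontal and nonzero.
Multiplying these five vectors by $\exp(tJ)$ gives a solution of \eqref{eq:filter} and of $\dot p=v$, $\dot v=f+g$, which is called the \emph{circular flight}.

\subsection{The Closed Loop}

A \emph{controller} has a state $\xi$ in a connected finite-dimensional manifold, and specifies $\dot\xi$, $\Omega$ and $a$ as $C^1$ functions of $\xi$ and the states of \eqref{eq:system} and \eqref{eq:observer}.
It is an \emph{output feedback} if these functions do not involve $R$ or $v$.
Let $\zeta$ denote the state of the closed loop and $\Phi_t$ its flow.
A solution is \emph{bounded} if it stays in a compact set for all $t\geq0$.
Along such a solution, $f$ is bounded and uniformly continuous.

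The \emph{excess expansion rate} $\kappa$ of a bounded trapped solution is the infimum of those $k$ for which there are $C$ and $t_1$ with
\begin{align}
 \|\mathrm D\Phi_{t-t_0}(\zeta(t_0))\|\leq C\exp\int_{t_0}^t(\gamma+k)
 \qquad\text{for all } t\geq t_0\geq t_1. \label{eq:kappa}
\end{align}
It is independent of the Riemannian metric used.

\begin{remark}
The rate $\kappa$ measures the expansion that the controller adds to the observer's own.
Suppose that the controller ignores the observer, and that the variational equation of the vehicle and controller has Bohl exponent at most zero.
Then $\kappa\leq0$.
Indeed, with $|q(t_0)|=1$, variations of the solution of \eqref{eq:lift} grow subexponentially in $t-t_0$, and passing from $q$ to $E$ divides them by $|q(t)|\geq C^{-1}\exp(-\int_{t_0}^t\gamma)$.
\end{remark}

\section{Limits of Convergence}

The first theorem describes the initial errors that are safe however the vehicle is flown.
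Define
\begin{align}
 \Lyap:=\tr(I_3-E)+\frac{c}{4l_pl_v}\big(|v_E|^2+l_v|p_E|^2\big). \label{eq:lyap}
\end{align}
This has the form of the Lyapunov function of \cite{vangoor2023ins}, with a particular translational weight.
Item 1 below refines their argument, and item 2 shows that no other argument can certify a larger open set.

\begin{theorem}\label{thm:basin}
Fix any initial state of the vehicle \eqref{eq:system} and the observer \eqref{eq:observer}.
\begin{enumerate}
\item If $\Lyap(0)<4$, then the estimation errors tend to zero exponentially along every admissible motion.
\item If $\Lyap(0)>4$, then the solution is trapped along some smooth admissible motion that coincides with the circular flight after a finite time.
\end{enumerate}
\end{theorem}

\begin{proof}
The lemmas used in this section are proved in the appendix.

\underline{Proof of item 1}):
By \eqref{eq:trans}, the second term of \eqref{eq:lyap} equals $\frac c2\int_t^\infty|p_E|^2$.
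Since $\tr(I_3-E)=2-2\cos\theta$, equation \eqref{eq:angle} gives
\begin{align}
 \dot\Lyap=-2c\,\big|\sin\theta\;n\times\hat y+\tfrac12p_E\big|^2. \label{eq:lyapdot}
\end{align}
Hence $\tr(I_3-E)\leq\Lyap(0)<4$ for all time.
The solution is not trapped, and Lemma \ref{lem:lift} applies.

\underline{Proof of item 2}):
Treat $y$ as the input of \eqref{eq:lift} and of the controllable affine system
\begin{align}
 \ddt(v-w)&=g+l_vy, & \ddt(p-y)&=(v-w)+l_py. \label{eq:moments}
\end{align}
Let $\mathcal Y$ be the convex set of piecewise continuous inputs for which $y$ and the state of \eqref{eq:moments} eventually take their values on the circular flight.
Let $\mathcal Y_0$ be the convex subset of smooth inputs with the values of $y(0)$ and $\dot y(0)$ dictated by the initial state.
Each element of $\mathcal Y_0$ is produced by a motion of the required kind, namely $\Omega=0$ and $a=R^\top(\ddot y+l_p\dot y+l_vy)$.

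By Lemma \ref{lem:steer}, some input makes $s>0$ at a finite time.
Continue it with $y=0$, which holds $q$ constant, until a large time $T$.
On $[T,T+1]$, use an input of size $O(T^2)$ to bring \eqref{eq:moments} to the circular flight, and follow that flight afterwards.
Then $\int_T^\infty|y||p_E|=O(T^2e^{-\sigma T})$, so \eqref{eq:tail} gives $s_\infty>0$ when $T$ is large.
In the same way, some element of $\mathcal Y$ has $s_\infty<0$.

Every element of $\mathcal Y$ can be moved into $\mathcal Y_0$ by an arbitrarily $L^2$-small change on a fixed bounded interval: smooth it, and restore the terminal state of \eqref{eq:moments} with small bump functions.
The limit $s_\infty$ is continuous under such changes, since they are $L^1$-small changes to the coefficients of \eqref{eq:lift}.
Thus $s_\infty$ takes both signs on $\mathcal Y_0$, and it vanishes somewhere on a segment joining two inputs of opposite sign.
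The corresponding solution is trapped.
\end{proof}

The motion in Theorem \ref{thm:basin} is tailored to a single initial condition.
It is harder for one smooth controller to trap an open set, because by \eqref{eq:r} its ability to move the error towards the half-turns decays like $e^{-\sigma t}$, and so do the signals $r$ and $p_E$ that tell it how to act.
The second theorem shows that this is possible, and that the cost is an excess expansion rate of $\sigma$.

\begin{theorem}\label{thm:feedback}
Consider the vehicle \eqref{eq:system} and the observer \eqref{eq:observer}.
\begin{enumerate}
\item For every controller, the closed-loop initial conditions whose solutions are bounded, trapped and have $\kappa<\sigma$ form a null set.
\item For every $\varepsilon>0$, there are a $C^\infty$ output feedback and a nonempty open set of closed-loop initial conditions from which every solution is bounded, trapped and has $\kappa\leq\sigma+\varepsilon$.
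Along these solutions the motion is admissible, and $(p,v,f)$ converges exponentially to a time shift of a fixed circular flight.
\end{enumerate}
In particular, if every bounded trapped solution has $\kappa<\sigma$, then the estimation errors tend to zero along almost every bounded solution with persistently exciting $f$.
This statement is false when $\sigma$ is replaced by any larger number.
\end{theorem}

\begin{proof}
The last two assertions follow from the two items and Lemma \ref{lem:lift}.

\underline{Proof of item 1}):
The argument is of Lyapunov--Perron type.
Work on the double cover of $\{E\neq I_3\}$ on which $E$ is replaced by $(r,n)$, and fix a complete metric and a countable exhaustion by compact sets.
Consider a bounded trapped solution with $\kappa<\sigma$.
Choose a rational $k$ with $\max(\kappa,0)<k<\sigma$, and write $\Gamma(t,t_0):=\exp\int_{t_0}^t(\gamma+k)\geq1$.
After an initial interval of integer length is discarded, Lemma \ref{lem:lift} and \eqref{eq:kappa} provide positive integers $C_0,T$ and a member $\mathcal C$ of the exhaustion such that, for all $t\geq0$,
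\begin{align}
 \zeta(t)&\in\mathcal C, & |r(t)|&\leq C_0e^{-\sigma t}, & \|\mathrm D\Phi_T(\zeta(t))\|&\leq\tfrac12\Gamma(t+T,t). \label{eq:class}
\end{align}
There are countably many choices of $(k,C_0,T,\mathcal C)$, and each $\Phi_t$ is a $C^1$ diffeomorphism onto its image.
It therefore suffices to show that the set $\mathcal N$ of initial conditions satisfying \eqref{eq:class} is null.
This set is compact and forward invariant.

Let $\zeta$ and $\tilde\zeta$ be solutions in $\mathcal N$, with $\gamma$ and $\Gamma$ evaluated along $\zeta$.
By uniform continuity, there is $\delta>0$, depending only on $\mathcal N$, such that $\|\mathrm D\Phi_T\|\leq\Gamma(t+T,t)$ on the $\delta$-ball about $\zeta(t)$.
A step of length $T$ that starts at distance less than $\delta$ thus multiplies the distance between the solutions by at most $\Gamma(t+T,t)$.
Once a step starts at distance at least $\delta$, every later distance exceeds that one by a factor of at most $\operatorname{diam}(\mathcal C)/\delta$.
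The maps $\Phi_t$ with $0\leq t\leq T$ are uniformly Lipschitz on $\mathcal N$, and $\Gamma$ increases with its first argument, so
\begin{align}
 \dist(\zeta(t),\tilde\zeta(t))\leq C\,\Gamma(t,t_0)\dist(\zeta(t_0),\tilde\zeta(t_0))
 \qquad\text{for all } t\geq t_0\geq0. \label{eq:separation}
\end{align}

Now suppose that $\zeta(t_0)$ and $\tilde\zeta(t_0)$ differ only in the coordinate $r$.
By \eqref{eq:trans} they share the signal $p_E$, and by \eqref{eq:r},
\begin{align*}
 \ddt(r-\tilde r)=\gamma(r-\tilde r)+(\gamma-\tilde\gamma)\tilde r+(\ell-\tilde\ell)^\top p_E .
\end{align*}
The last two terms are bounded by $Ce^{-\sigma t}\dist(\zeta,\tilde\zeta)$.
Since $r-\tilde r\to0$ and $\gamma\geq0$, integrating backwards from infinity and using \eqref{eq:separation} gives
\begin{align*}
 |r-\tilde r|(t_0)
 \leq C\,|r-\tilde r|(t_0)\int_{t_0}^\infty e^{-\sigma t}e^{k(t-t_0)}\,\td t
 =\frac{Ce^{-\sigma t_0}}{\sigma-k}\,|r-\tilde r|(t_0).
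\end{align*}
The constant is independent of $t_0$ and of the two solutions, so for large $t_0$ this forces $r(t_0)=\tilde r(t_0)$.
The compact set $\Phi_{t_0}(\mathcal N)$ then meets each line in the $r$ direction at most once.
It is null by Fubini's theorem, and hence so is $\mathcal N$.

\underline{Proof of item 2}):
Step 1 finds a feedback that needs the ratio of two vanishing signals.
Step 2 builds a smooth system that recovers this ratio, by copying both signals into a register and amplifying them together.
Two registers take turns, on intervals of geometrically increasing length.
Steps 3 and 4 verify the claimed properties.

\emph{Step 1: a singular feedback.}
Set $\Omega=0$.
Give the controller a phase $\psi\in\R/2\pi\Z$ with $\dot\psi=1$, and let $Q:=\exp(\psi J)$.
Fix the sign of $(r,n)$ by $\eb_3^\top n>0$, and define
\begin{align*}
 x&:=(Q^\top p,\,Q^\top v,\,Q^\top y,\,Q^\top w,\,Q^\top n), & \bar f&:=Q^\top f .
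\end{align*}
When $p_E=0$, equations \eqref{eq:system}, \eqref{eq:filter} and \eqref{eq:axis} give a time-invariant system $\dot x=F(x,\bar f)$.
Fix $\rho$ small enough for Lemma \ref{lem:stab}.
That lemma provides an equilibrium $x_*=(p_*,v_*,y_*,w_*,n_*)$ for $\bar f=f_*$, with $n_*$ near $\eb_3$.
Let $\gamma_*$ be the value of $\gamma$ there, and put
\begin{align*}
 \ell_0&:=\tfrac c2\big((\gamma_*+\sigma)I_3-J\big)^{-1}(y_*\times n_*), &
 \bar r&:=r+(Q\ell_0)^\top p_s, &
 \ell_s&:=\ell-Q\big((\gamma+\sigma)I_3-J\big)\ell_0 .
\end{align*}
Then $\ell_s=0$ when $x=x_*$ and $r=0$.
By \eqref{eq:r}, the vector $\chi:=(\bar r,p_s,p_f)\in\R^7$ satisfies
\begin{align*}
 \dot\chi&=A\chi, &
 A&:=\begin{pmatrix}\gamma&\ell_s^\top&\ell^\top\\0&-\sigma I_3&0\\0&0&-\bar\sigma I_3\end{pmatrix}.
\end{align*}
Let $\alpha:=\eb_3^\top p_s$, which is the fourth entry of $\chi$.
Where $\alpha>0$, the ratio $\eta:=\bar r/\alpha$ satisfies
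\begin{align}
 \dot\eta=(\gamma+\sigma)\eta+\ell_s^\top p_s/\alpha+\ell^\top p_f/\alpha . \label{eq:eta}
\end{align}
Note that $p_s/\alpha$ is constant and $p_f/\alpha$ decays exponentially.
Setting $p_s/\alpha=\eb_3$ and $p_f/\alpha=0$, and letting $\alpha\to0$, gives the reduced system
\begin{align}
 \dot x&=F(x,\bar f), &
 \dot\eta&=(\gamma+\sigma)(\eta-\eb_3^\top\ell_0)+\tfrac c2\,\eb_3^\top(y\times n). \label{eq:reduced}
\end{align}
By Lemma \ref{lem:stab}, there is a smooth feedback $\bar f=U(x,\eta)$, with $U(x_*,0)=f_*$, under which the linearisation of \eqref{eq:reduced} at $(x_*,0)$ is a Hurwitz matrix $H$.

\emph{Step 2: the controller.}
Let $L$ bound $\|A\|+\sigma+\varepsilon$ for $|x-x_*|\leq1$ and $|r|\leq1$.
Set $\Lambda:=2+\sigma/\varepsilon$ and $M:=(L+1)\Lambda^9$.
Besides $\psi$, the controller has three parts.

The first part is a clock $(\tau,\phi)\in\R\times\R/8\Z$, with
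\begin{align*}
 \dot\tau&=-\tau^2, & \dot\phi&=\tau/\log\Lambda .
\end{align*}
If $\tau(0)>0$, then $\bar t:=1/\tau$ equals $t+\bar t(0)$, and it is multiplied by $\Lambda$ whenever $\phi$ advances by one.
Choose a smooth function $m_1(\phi)\in[0,M]$ that is supported in $[0,2]$ and equals $M$ on $[\frac12,\frac32]$, and let $m_2(\phi):=m_1(\phi-4)$.
Choose a smooth partition of unity $\lambda_1(\phi)+\lambda_2(\phi)=1$ with supports in $(3,8)$ and $(7,12)$, respectively.
Any advance of $\phi$ by nine includes a complete unit interval on which $m_j=M$, so for $j=1,2$ and all $t\geq0$,
\begin{align}
 \int_0^tm_j\geq M\big(\Lambda^{-9}\,\bar t-\bar t(0)\big). \label{eq:duty}
\end{align}

The second part avoids the use of $R$ and $v$.
With $G:=RQ$ and $\bar a:=Q^\top a$, one has $\dot p=v$, $\dot v=G\bar a+g$ and $\dot G=GJ$.
Regard $G$ as an unconstrained matrix.
For $\bar a\equiv f_*$ this system is time-invariant, and it is observable from $p$ because the vectors $\exp(tJ)f_*$ span $\R^3$.
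Take a Luenberger observer driven by the actual $\bar a$, with a constant gain that places the poles for $\bar a=f_*$ to the left of $-(M+2)$.
A quadratic Lyapunov function shows that its error $W$ satisfies
\begin{align}
 |W(t)|\leq Ce^{-(M+1)(t-t_0)}|W(t_0)| \label{eq:luenberger}
\end{align}
as long as $\bar a$ is close enough to $f_*$.
Project the resulting estimate of $R=GQ^\top$ onto $\SO(3)$.
A check, as in $\check x$ or $\check A$, denotes a quantity computed from these estimates and the state of \eqref{eq:observer}.
It is a smooth function of the closed-loop state that equals the true quantity when $W=0$.

The third part consists of two registers $z_1,z_2\in\R^7$.
Let $r_j$ and $\beta_j$ be the first and fourth entries of $z_j$.
The register dynamics and the command are
\begin{align}
 \dot z_j&=\check Az_j+\nu_jz_j+m_j(\check\chi-z_j), & \nu_j&:=\sigma+\varepsilon(1-\beta_j), \label{eq:register}\\
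 a&=\check R^\top Q\,U(\check x,\check\eta), & \check\eta&:=\lambda_1r_1/\beta_1+\lambda_2r_2/\beta_2 . \label{eq:command}
\end{align}
In \eqref{eq:command}, replace $1/\beta_j$ by a smooth function that agrees with it for $\beta_j\geq\frac14$.
The checked quantities are defined near the compact set on which $R=I_3$, $x=x_*$, $\chi=0$ and $W=0$.
Extend them, and $U$, by smooth cutoffs.
The result is a $C^\infty$ output feedback, and the solutions considered below never reach the cutoffs.

\emph{Step 3: an open set is trapped.}
Define the register errors $d_j:=z_j-\beta_j\chi/\alpha$.
Choose small positive constants $\delta_1,\delta_2,\delta_3$ in that order, each sufficiently small given its predecessors, and define $T_0$ by $e^{-\sigma T_0}=\delta_2/4$.
Consider the initial conditions with
\begin{gather*}
 |R-I_3|<\delta_2,\qquad |x-x_*|+|\eta|<\delta_2,\qquad \tfrac12\delta_2<\alpha<\delta_2,\qquad
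 |p_s/\alpha-\eb_3|+|p_f|/\alpha<\delta_2,\\
 T_0<1/\tau<T_0+1,\qquad \tfrac12<\beta_j<1,\qquad |d_j|<\delta_3,\qquad |W|<\delta_3 .
\end{gather*}
They form an open set, which is nonempty because $R$, $x$, $\chi$, $\tau$, $z_1$, $z_2$ and $W$ are independent coordinates.
Take the maximal interval on which $|x-x_*|+|\eta|$, $|d_1|$, $|d_2|$, $|W|$ and $|\bar a-f_*|$ are all less than $\delta_1$.
The following estimates hold on that interval.

By \eqref{eq:luenberger} and $M>\sigma$, one has $\alpha/2<\check\alpha<1$.
The fourth row of \eqref{eq:register} reads
\begin{align}
 \dot\beta_j=\varepsilon\beta_j(1-\beta_j)+m_j(\check\alpha-\beta_j). \label{eq:beta}
\end{align}
Since $\alpha$ decreases, it follows that $1>\beta_j\geq\alpha/2\geq e^{-\sigma\bar t}$.
While $m_j=0$, the ratio $\beta_j/(1-\beta_j)$ grows at the exponential rate $\varepsilon$.
Suppose that $\phi(t)$ lies in the support of $\lambda_j$.
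If $m_j$ has vanished on all of $[0,t]$, then $\beta_j(t)\geq\beta_j(0)>\frac12$.
Otherwise $m_j$ has vanished since a clock reading $\bar t_1\leq\bar t/\Lambda$, and
\begin{align*}
 \frac{\beta_j}{1-\beta_j}\geq\exp\big(-\sigma\bar t_1+\varepsilon(\Lambda-1)\bar t_1\big)\geq1 .
\end{align*}
In both cases $\beta_j\geq\frac12$, and therefore
\begin{align}
 |\check\eta-\eta|\leq2\,(|d_1|+|d_2|). \label{eq:ratio}
\end{align}

Next, $\ddt(\chi/\alpha)=(A+\sigma I_7)\chi/\alpha$.
Together with \eqref{eq:register} and \eqref{eq:beta}, this gives
\begin{align*}
 \dot d_j=\big(A+(\nu_j-m_j)I_7\big)d_j+(\check A-A)z_j+m_j\big(\check\chi-\chi-(\check\alpha-\alpha)\chi/\alpha\big).
\end{align*}
Both $\chi/\alpha$ and $z_j$ are bounded, so $\ddt|d_j|\leq(L-m_j)|d_j|+C|W|$.
By \eqref{eq:duty}, \eqref{eq:luenberger} and $m_j\leq M$,
\begin{align}
 |d_j(t)|\leq\exp\Big(Lt-\int_0^tm_j\Big)\Big(\delta_3+C\int_0^te^{Mt'}|W(t')|\,\td t'\Big)
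 \leq Ce^{M(T_0+1)}\delta_3\,e^{-t}. \label{eq:d}
\end{align}
The choice of $\delta_3$ makes $|d_j|$ and $|W|$ at most $\delta_2e^{-t}$.

Finally, $|r|+|p_E|\leq C\alpha$ and $|\ell_s|\leq C(|x-x_*|+|r|)$.
By \eqref{eq:eta}, \eqref{eq:command} and \eqref{eq:ratio}, the pair $(x,\eta)$ obeys \eqref{eq:reduced} with $\bar f=U(x,\eta)$, up to an error of size at most
\begin{align*}
 C\big(\delta_2|x-x_*|+\alpha+|p_f|/\alpha+|d_1|+|d_2|+|W|\big),
\end{align*}
where $C$ is independent of $\delta_2$ and $\delta_3$.
Every term after the first is at most $\delta_2$ and decays exponentially.
A quadratic Lyapunov function for $H$ now shows that $|x-x_*|+|\eta|$ is at most $C\delta_2$ and decays exponentially.
Since $R$ is constant, $|\bar a-f_*|\leq C\delta_2$ as well.

All five quantities thus stay below $\delta_1/2$ and the state stays in a compact set, so the interval is $[0,\infty)$ and the solution is bounded.
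It is trapped because $|r|\leq C\alpha\to0$.
Moreover, $x\to x_*$ and $Q^\top f\to f_*$ exponentially, which gives admissibility and convergence to the circular flight.

\emph{Step 4: the expansion rate.}
Consider the variational equation along one of these solutions, started at a time $t_0$, and denote variations by primes.
Adjoin a scalar $\omega$, which plays the role of a variation of $\eta$, defined by
\begin{align*}
 \dot\omega&=(\gamma+\sigma)\omega+Bx', & \omega(t_0)&=0, &
 B&:=\eta\,\mathrm D_x\gamma+(p_s/\alpha)^\top\mathrm D_x\ell_s .
\end{align*}
Replace $r_j'$ by $\omega_j:=r_j'-\beta_j\omega$.
This change of variables and its inverse are bounded.
Order the variables in the following blocks:
\begin{align*}
 (R',\psi',\tau',\phi'),\quad W',\quad (p_s',p_f'),\quad \bar r',\quad \beta_j',\quad
 \text{the other five entries of }z_j'\text{ after }r_j',\quad \omega_j,\quad (x',\omega).
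\end{align*}
The coefficient matrix is bounded.
We claim that it is block lower triangular up to terms that tend to zero as $t\to\infty$.

For the first six blocks this follows from $\chi\to0$ and $W\to0$, since the variation of a checked quantity differs from that of the true quantity by a bounded multiple of $W'$ and by terms with coefficients $O(|W|)$.
For the seventh, substitute $z_j=\beta_j\chi/\alpha+d_j$ in the variation of the first row of \eqref{eq:register}, and use $d_j\to0$ and $p_f/\alpha\to0$.
Omitting earlier blocks and vanishing coefficients, this and \eqref{eq:beta} give
\begin{align*}
 \dot r_j'&=(\gamma+\nu_j-m_j)r_j'+\beta_jBx', &
 \ddt(\beta_j\omega)&=(\gamma+\nu_j-m_j)\beta_j\omega+\beta_jBx' .
\end{align*}
The terms in $x'$ cancel, leaving $\dot\omega_j=(\gamma+\nu_j-m_j)\omega_j$.
This proves the claim.

The first diagonal block is nilpotent in the limit, and the next two are uniformly exponentially stable.
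The fourth equals $\gamma$.
The fifth and sixth are diagonal with entries at most $\varepsilon$, and the seventh is diagonal with entries at most $\gamma+\sigma+\varepsilon$.
Because $\check\eta'$ equals $\omega$ plus terms from earlier blocks, the last diagonal block lies within $C\delta_2$ of $H$ and is uniformly exponentially stable.
After $\gamma\geq0$ is subtracted from the diagonal, every diagonal block has Bohl exponent at most $\sigma+\varepsilon$.
Lemma \ref{lem:bohl} gives $\kappa\leq\sigma+\varepsilon$, as required.
\end{proof}

\begin{remark}
The controller does not weaken the repulsion.
Along the trapped solutions $\gamma\to\gamma_*$, and $\gamma_*>0$ because an equilibrium axis parallel to $y_*$ would satisfy $Jn_*=0$, whereas $y_*$ is not vertical.
The invariant set $\{r=0,\ v_E=p_E=0\}$ is therefore exponentially unstable along the circular flight, and it nevertheless attracts an open set.
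\end{remark}

\section{Example}

The simulation of \cite{vangoor2023ins} uses $l_p=20$, $l_v=24$ and $c=4$.
For these gains, in SI units,
\begin{align*}
 \Lyap&=\tr(I_3-E)+\frac{|v_E|^2}{480}+\frac{|p_E|^2}{20}, &
 \sigma&=10-\sqrt{76}\approx1.28 .
\end{align*}
If the initial attitude estimate is exact, then $p_E=p-\hat p$ and $v_E=v-\hat v$ at the initial time.
By Theorem \ref{thm:basin}, a position error above $\sqrt{80}\approx8.94$~m, or a velocity error above $\sqrt{1920}\approx43.8$~m/s, is then enough for some admissible motion to drive the attitude error to $180^\circ$.
Either error alone is safe below its threshold.
The trapping motion may use large accelerations at first, since admissibility does not prescribe their bound.

The simulation itself starts with an attitude error of $0.99\pi$ about $\eb_1$ and a position error of $3$~m along $\eb_1$.
Since $E$ fixes $\eb_1$, one has $|p_E|\geq3$ for every value of $p_Z$, and $\Lyap(0)>4.44$.
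This initial condition converges along the simulated motion and is trapped along another.

\section{Conclusion}

This paper establishes two sharp limits on the almost-global INS observer of \cite{vangoor2023ins}.
Its motion-independent domain of convergence lies between $\{\Lyap<4\}$ and $\{\Lyap\leq4\}$, and so is bounded for every choice of gains.
In closed loop, almost-global convergence of bounded, persistently exciting solutions is preserved when the excess expansion rate of trapped solutions is below the translational decay rate $\sigma$, and it can fail under smooth output feedback when any larger rate is allowed.
The boundary cases $\Lyap=4$ and $\kappa=\sigma$ are not decided here, and later observers with time-varying gains are not treated.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

\begin{lemma}\label{lem:steer}
Suppose that $\Lyap(0)>4$.
Then for each sign there is a bounded piecewise continuous input $y$ under which the component $s$ of \eqref{eq:lift} has that sign at some finite time.
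\end{lemma}

\begin{proof}
By symmetry, assume $s(0)\geq0$, so that $\theta(0)\leq\pi$.
It is enough to reach both $\theta<\pi$ and $\theta>\pi$, and the input may be specified through $\hat y=E^\top y$.
Since $\Lyap(0)>4$, the analytic function $p_E$ is not identically zero, and its zeros are isolated.
Two manoeuvres are used.

A \emph{turn} reaches a state with $\theta>0$, $p_E\neq0$ and $n^\top p_E=0$, in an arbitrarily short time and with an arbitrarily small change in $\theta$.
After a short wait, assume $p_E\neq0$.
If $u\times p_E=0$, take any nonzero $\hat y$ orthogonal to $p_E$.
The part of $\Omega_\Delta$ orthogonal to $p_E$ is then $c\,\hat y\times p_E\neq0$, and $\dot q=-\frac12q\Omega_\Delta$ gives $\dot u\times p_E\neq0$.
Hence either this input or the zero input makes $u\times p_E$ nonzero immediately.
Now take $\hat y=kn$ with $k$ constant.
By \eqref{eq:angle}, $\dot\theta=0$ and $p_E^\top\dot n=\frac{ck}2|n\times p_E|^2$.
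For $k$ of the appropriate sign and large magnitude, $n^\top p_E$ reaches zero in time $O(1/|k|)$.

A \emph{push} is the feedback $\hat y=(n\times p_E)/(2\sin\theta)$, used for $0<\theta<\pi$.
By \eqref{eq:angle} and \eqref{eq:lyapdot}, it gives $\dot\theta\geq0$ and
\begin{align*}
 \dot\Lyap&=-\frac c2(n^\top p_E)^2, &
 p_E^\top\dot n&=-\frac{c\,r\,|n\times p_E|^2}{4\sin\theta}\;n^\top p_E .
\end{align*}
The second identity shows that $|n^\top p_E|$ grows at a rate of at most $|\dot p_E|$.
A push of duration $\Delta t$ that follows a turn therefore lowers $\Lyap$ by $O(\Delta t^3)$, uniformly in $\theta$.

Fix $T$ with $p_E(T)\neq0$ and $\Lyap(0)>4+\frac c2\int_T^\infty|p_E|^2$, and let $\delta>0$ be small.
Alternate turns with pushes of duration $\Delta t$, stopping as soon as $\theta\geq\pi-\delta$.
Make each turn lower $\Lyap$ by $O(\Delta t^3)$, so that the total loss on $[0,T]$ is $O(\Delta t^2)$.
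For small $\Delta t$ the process stops by time $T$, since otherwise $\tr(I_3-E(T))>4$.

Hold $\hat y=0$ until time $T$ and make one more turn, leaving $|\theta-\pi|\leq2\delta$.
Then hold $\hat y$ at the current value of $\pm\,n\times p_E$.
By \eqref{eq:angle}, initially $\dot\theta=\pm c|p_E(T)|^2+O(\delta)$, and $\ddot\theta$ is bounded near $\theta=\pi$ independently of $\delta$.
Thus $\theta$ can be moved in either direction by an amount independent of $\delta$.
For small $\delta$ it reaches both sides of $\pi$.
\end{proof}

\begin{lemma}\label{lem:stab}
For all sufficiently small $\rho>0$, the system $\dot x=F(x,f_*)$ has an equilibrium $x_*=(p_*,v_*,y_*,w_*,n_*)$ with $n_*=\eb_3+O(\rho)$, and the linearisation of \eqref{eq:reduced} at $(x,\eta,\bar f)=(x_*,0,f_*)$ is stabilisable.
\end{lemma}

\begin{proof}
Put $h:=|g|/l_v$ and $k:=ch^2$.
Write the horizontal parts of $Q^\top y$ and $Q^\top n$ as complex numbers $Y$ and $N$.
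With $\eb_3^\top y=-h$, equation \eqref{eq:axis} becomes
\begin{align*}
 \dot N=-(k+\mathrm i)N-chY+O(|Y|^2+|N|^2).
\end{align*}
For $Y=\rho$, the implicit function theorem gives an equilibrium $N_*=-ch\rho/(k+\mathrm i)+O(\rho^2)$ with a Hurwitz linearisation.
Since $\eb_3^\top(y\times n)=\operatorname{Im}(\overline YN)$, both $\gamma_*$ and $\eb_3^\top\ell_0$ are $O(\rho^2)$.

The linearisation of \eqref{eq:reduced} consists of two uncoupled parts with a common input.
The part in $(p,v)$ is controllable and has imaginary eigenvalues.
The other is a cascade from $(y,w)$ through $n$ to $\eta$, whose eigenvalues have negative real parts except for the simple eigenvalue $\mu:=\gamma_*+\sigma>0$.
By the Hautus test, it suffices to show that the transfer function from $\bar f$ to $\eta$ has a pole at $\mu$.

The transfer matrix from $\bar f$ to $Q^\top y$ is invertible at $\mu$.
A variation $e^{\mu t}\eb_1$ of $Q^\top y$ produces a variation $e^{\mu t}N_1$ of $N$, with $N_1=-ch/(\sigma+k+\mathrm i)+O(\rho)$.
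The resulting forcing of the $\eta$ equation is $e^{\mu t}$ times
\begin{align*}
 \frac c2\operatorname{Im}(N_*+\rho N_1)+O(\rho^2)
 =\frac{c^2h\rho}{2}\Big(\frac1{k^2+1}+\frac1{(\sigma+k)^2+1}\Big)+O(\rho^2).
\end{align*}
This is nonzero for small $\rho>0$, so the residue at $\mu$ does not vanish.
\end{proof}

\begin{lemma}\label{lem:bohl}
Let $A_0(t)$ be bounded, continuous and block lower triangular, and suppose that each diagonal block has Bohl exponent at most $k$.
If $A_1(t)$ is continuous and tends to zero, then $A_0+A_1$ has Bohl exponent at most $k$.
\end{lemma}

\begin{proof}
This fact is standard.
Given $\delta>0$, the transition matrix of the block diagonal part is bounded by $Ce^{(k+\delta)(t-t_0)}$.
A constant rescaling of the blocks leaves this part unchanged, and makes the remainder of $A_0+A_1$ smaller than $\delta/C$ in norm for all large $t$.
Gr\"onwall's inequality then bounds the Bohl exponent by $k+2\delta$.
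\end{proof}

\end{document}
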